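\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Selecting Noise-Corrupted Leaders\\ Without Knowing Their Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leader selection in a noisy consensus network when the leaders must be chosen before their feedback gain is known. At every gain, the total steady-state variance of the chosen set is compared with that of the best $k$ leaders for that gain. We first show that the best ratio that can be guaranteed is exactly $k$ with $k$ leaders, and is of order $1+k\log(r+2)/(r+1)$ with $k+r$ leaders. We then show that every network has one leader set, of size at most $2^{O(k\log k)}$, that performs at least as well as the best $k$ leaders at all gains, and that some networks require $2^{k-1}$ leaders for this. Finally, we give a polynomial-time greedy algorithm that attains any fixed ratio above one with $O(k\log k)$ leaders, which is the optimal order.
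\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensor} networks and vehicle formations often use consensus dynamics to track a reference that only a few nodes can measure. These nodes are the \emph{leaders}. When every node is disturbed by noise, tracking accuracy is measured by the \emph{network coherence}, the total steady-state variance of the nodes. The \emph{leader selection problem} asks for $k$ leaders that minimize this variance.

For noise-free leaders, which hold the reference exactly, the problem was posed in~\cite{PB10}. It is NP-hard, and its objective is supermodular~\cite{MS12,CBP14,LPSYZ}. Lin et al.~\cite{LFJ14} introduced \emph{noise-corrupted} leaders, which are pulled toward the reference with a finite gain. Mackin and Patterson~\cite{MP} proved supermodularity in this setting and derived guarantees for greedy and swap algorithms. Recent work also attaches costs to the gains~\cite{I26}.

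All of these guarantees treat the gains as known. However, making a node a leader may mean installing hardware, whereas a gain can be retuned or can degrade. Fitch and Leonard~\cite{FL16} showed that the best single leader does not depend on a common gain, and they observed that the best pair can. This suggests a question: \emph{can one leader set be good at every gain, and how large must it be?}

The closest general framework is the robust submodular selection of Krause et al.~\cite{KMGG08}. There, a set competes with the best fixed set of size $k$ over finitely many objectives, and the extra budget grows with the number and range of the objectives. Here there is a continuum of objectives, and the competitor may choose a different set for each.

In this work, we show that the answer has three regimes, none of which depends on the size of the network.
\begin{itemize}
\item With $k$ leaders, the worst-case loss is a factor of exactly $k$.
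\item A constant factor takes $\Theta(k\log k)$ leaders. We determine the whole trade-off up to absolute constants, and we give a greedy algorithm for this regime.
\item The loss can be removed entirely. The number of leaders this takes lies between $2^{k-1}$ and $(2k^7)^k$.
\end{itemize}
To our knowledge, these are the first bounds for general graphs and $k\ge2$ that hold uniformly in the gain. The upper bound in the last regime uses both the theorem of~\cite{MP} and the element-wise positivity on which its proof rests.

Section~\ref{prelim.sec} gives the model and background. Section~\ref{price.sec} establishes the trade-off, and Section~\ref{exact.sec} treats leader sets with no loss. Section~\ref{alg.sec} presents the algorithm, Section~\ref{num.sec} gives an example, and Section~\ref{conc.sec} concludes.

\section{Preliminaries}\label{prelim.sec}

\subsection{System Model}
Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\ge k$ nodes and Laplacian $L$. For a nonempty leader set $S$ and a gain $\kappa>0$, the dynamics are
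\[
\dot x=-Q_Sx+w,\qquad Q_S=L+\kappa D_S,
\]
where $D_S$ is the diagonal indicator matrix of $S$ and $w$ is standard white noise. The coherence is $H_\kappa(S)=\frac12\tr Q_S^{-1}$~\cite{LFJ14}. It is convenient to set $t=1/\kappa$ and write
\[
F_t(S)=2H_{1/t}(S),\qquad \hat F_t=\min_{1\le|S|\le k}F_t(S).
\]
The limit $F_0(S)$ corresponds to noise-free leaders. It is the trace of the inverse of the submatrix of $L$ indexed by $V\setminus S$.

\begin{definition}
The \emph{regret} of a leader set $S$ and the \emph{price of an unknown gain} with $m$ leaders are
\[
\rho(S)=\sup_{t>0}\frac{F_t(S)}{\hat F_t},\qquad
\Pi(k,m)=\sup_G\ \min_{1\le|S|\le m}\rho(S).
\]
\end{definition}
Graphs with $n=k$ show that $\Pi(k,m)\ge1$.

As in~\cite{FL16}, the leaders share one gain. Some such assumption is necessary. If the nodes had unrelated unknown gains, any $S\neq V$ would have infinite regret, since the gains in $S$ could tend to zero while the others stayed fixed.

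\subsection{Background}
We use the following result.
\begin{theorem}[\cite{MP}]\label{mp.thm}
For any positive diagonal matrix $D$ of gains, $h(S)=\tr(L+DD_S)^{-1}$ is non-increasing and supermodular on nonempty sets. In particular, for $S\ne\emptyset$,
\begin{equation}\label{super.eq}
h(S)-h(S\cup T)\le\sum_{v\in T}\big(h(S)-h(S\cup\{v\})\big).
\end{equation}
\end{theorem}

We also use standard facts about electrical networks~\cite[Ch.~2]{LP16}. View the edges as unit resistors, and join each leader to a ground node by a resistor $t$. Then $Q_S^{-1}(v,v)$ is the effective resistance from $v$ to ground~\cite{PYZ}. By Dirichlet's principle,
\begin{equation}\label{dir.eq}
1/Q_S^{-1}(v,v)=\min\{x^TQ_Sx: x_v=1\}.
\end{equation}
Let $\Gamma_v$ be obtained by deleting row and column $v$ from $L$, inverting, and padding with zeros. This matrix is positive semidefinite and element-wise non-negative. Its diagonal entry $\Gamma_v(u,u)$ is the effective resistance $R(u,v)$ in $G$, and $R$ is a metric.

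\begin{lemma}\label{flow.lem}
For every nonempty $S$ and every $v\in V$,
\[
Q_S^{-1}(v,v)=\min_p\ \big(p^T\Gamma_vp+t\|p\|^2\big),
\]
where $p$ ranges over real vectors supported on $S$ with $\one^Tp=1$. The minimum is attained at some $p\ge0$. The same holds in the noise-free limit $t=0$.
\end{lemma}
\begin{IEEEproof}
Consider a unit flow from $v$ to ground that leaves $G$ through leader $u$ in the amount $p(u)$. It dissipates $t\|p\|^2$ in the ground resistors. The least energy it can dissipate in $G$ is $(e_v-p)^TL^\dagger(e_v-p)=p^T\Gamma_vp$. The formula is therefore Thomson's principle. The electrical flow attains the minimum, and it draws no current from the ground.
\end{IEEEproof}

We call a family $P=(p_v)_{v\in V}$ of such vectors a \emph{routing} on $S$, and we define
\[
a(P)=\sum_vp_v^T\Gamma_vp_v,\qquad b(P)=\sum_v\|p_v\|^2 .
\]
Thus $F_t(S)=\min_P\,(a(P)+t\,b(P))$. It follows that $F_t(S)$ is non-decreasing in $t$ and $F_t(S)/t$ is non-increasing. A non-negative routing has $n/|S|\le b(P)\le n$, so
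\begin{equation}\label{sand.eq}
F_0(S)+nt/|S|\le F_t(S)\le F_0(S)+nt.
\end{equation}
Taking $p$ uniform on a nonempty $T\subseteq S$ and using convexity gives
\begin{equation}\label{unif.eq}
Q_S^{-1}(v,v)\le\max_{u\in T}R(u,v)+t/|T|.
\end{equation}

\section{The Price of an Unknown Gain}\label{price.sec}

Throughout this section, $S_0$ is a set of at most $k$ nodes with $F_0(S_0)=\hat F_0$. We first show that, once $S_0$ has been selected, any other $k$ leaders can be imitated by a small sample of them. The sampling step is a form of Maurey's empirical method~\cite{P81}.

\begin{lemma}\label{thin.lem}
Let $P$ be a non-negative routing on a set $O$ with $|O|\le k$, and let $0<\theta\le1$. There are a set $U\subseteq O$ and a routing $P'$ on $S_0\cup U$ such that
\[
|U|\le3\theta k,\quad a(P')\le 6a(P)/\theta,\quad b(P')\le 6b(P)/\theta .
\]
\end{lemma}
\begin{IEEEproof}
Let $(q_v)$ be a non-negative routing on $S_0$ that is optimal for $t=0$. Put each node of $O$ in $U$ independently with probability $\theta$, and let
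\[
p_v'=q_v+\frac1\theta\sum_{u\in U}p_v(u)\,(e_u-q_v).
\]
Then $\one^Tp'_v=1$ and $\mathbf E[p_v']=p_v$. Let $A$ be positive semidefinite and element-wise non-negative. Dropping the subscript $v$, independence gives
\begin{align*}
&\mathbf E[p'^TAp']-p^TAp\\
&\quad=(\theta^{-1}-1)\sum_up(u)^2(e_u-q)^TA(e_u-q)\\
&\quad\le(\theta^{-1}-1)\big(p^TAp+\|p\|^2q^TAq\big),
\end{align*}
where we used $e_u^TAq\ge0$ and $\sum_up(u)^2A(u,u)\le p^TAp$.

Take $A=\Gamma_v$ and sum over $v$. Since $\|p_v\|\le1$ and $\sum_vq_v^T\Gamma_vq_v=\hat F_0\le a(P)$, we obtain $\mathbf E[a(P')]\le2a(P)/\theta$. Taking $A=I$ and using $\|q_v\|\le1$ gives $\mathbf E[b(P')]\le2b(P)/\theta$. Each of $|U|$, $a(P')$, and $b(P')$ exceeds three times its mean with probability less than $1/3$. Hence some outcome satisfies all three bounds.
\end{IEEEproof}

We apply the lemma on a geometric grid of values of $b$, as is done for approximate Pareto sets~\cite{PY00}.

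\begin{proposition}\label{upper.prop}
We have $\Pi(k,k)\le k$. For $r\ge1$ and $J=\lceil\log_2(r+1)\rceil$,
\[
\Pi(k,k+r)\le\max\{12,\ 36kJ/r\}.
\]
\end{proposition}
\begin{IEEEproof}
By (\ref{sand.eq}), $F_t(S_0)\le\hat F_0+nt\le k\hat F_t$, which is the first claim.

Let $\theta=\min\{1,r/(3kJ)\}$. For $j=1,\dots,J$, let $P_j$ minimize $a$ among the non-negative routings on at most $k$ nodes that have $b\le2^jn/k$. This family is compact, and it contains the uniform routing on any $k$ nodes. Apply Lemma~\ref{thin.lem} to $P_j$ to obtain $U_j$. The set $S=S_0\cup U_1\cup\dots\cup U_J$ has at most $k+r$ nodes.

Fix $t$, and write $\hat F_t=a+tb$ for an optimal non-negative routing, so that $b\ge n/k$. First suppose $b\le2^Jn/k$. Then $2^{j-1}n/k\le b\le2^jn/k$ for some $j$, and so $a(P_j)\le a$ and $b(P_j)\le2b$. Therefore $F_t(S)\le(12/\theta)\hat F_t$. Otherwise $n<2^{-J}kb$, and
\[
F_t(S)\le\hat F_0+nt\le a+\frac{k}{r+1}\,tb .
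\]
The claimed bound holds in both cases.
\end{IEEEproof}

We next construct graphs in which different gains call for leaders in different places.

\begin{proposition}\label{lower.prop}
We have $\Pi(k,k)\ge k$. For $k\ge4$, $r\ge0$, and $h=\min\{r+1,k/4\}$,
\[
\Pi(k,k+r)\ge\frac{k\max\{1,\log_9h\}}{66(r+1)} .
\]
\end{proposition}
\begin{IEEEproof}
Our graphs consist of a center and $k$ \emph{arms}. An arm of length $d$ is a path of $d$ edges from the center, together with a clique that contains the far end of the path. The center belongs to no arm. The lengths are fixed, and the clique sizes grow with a parameter $N$. Asymptotic notation in this proof refers to $N\to\infty$.

Suppose an arm of length $d$ holds $s$ leaders. In (\ref{dir.eq}), let $x$ be $1$ on its clique, fall linearly along its path, and be $0$ at the center and on the other arms. For each $v$ in the clique, this gives
\begin{equation}\label{arm.eq}
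Q_S^{-1}(v,v)\ge(1/d+s/t)^{-1}.
\end{equation}
Two nodes in a clique of size $c$ are at resistance $2/c$, and only $O(1)$ nodes lie outside the cliques. Placing one leader in each clique therefore shows that $\hat F_{1/n}=O(1)$. By (\ref{arm.eq}), the regret of a set that misses an arm tends to infinity. So we may assume that $S$ meets every arm.

For the first claim, give all arms length $d$. Let one clique have $N^2$ nodes and the others $N$. A set $S$ of $k$ leaders has one in each arm, so $F_1(S)\ge N^2/(1+1/d)$. By (\ref{unif.eq}), placing $k$ leaders in the large clique gives $\hat F_1\le N^2/k+O(N)$. Let $N\to\infty$, and then $d\to\infty$.

For the second claim, let $J\ge0$ be the largest integer with $\nu:=\sum_{j=0}^J8^j\le h$. Then $h<\sum_{j=0}^{J+1}8^j\le9^{J+1}$. Divide the arms into levels $0,\dots,J+1$. Level $j\le J$ has $8^j$ arms, and level $J+1$ has the remaining $k-\nu$. The arms of level $j$ have length $k^{J+1-j}$, and their cliques have equal sizes that sum to $2^{-j}N$.

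Let $|S|\le k+r$, and let $s_j$ be the number of leaders in level $j$. The last level holds at least $k-\nu$ leaders, so $\sum_{j\le J}(s_j+8^j)\le r+2\nu\le3(r+1)$. Choose $j\le J$ with $s_j+8^j\le3(r+1)/(J+1)$, and set $t=k^{J+1-j}$. Each clique of level $j$ has $16^{-j}N$ nodes. By (\ref{arm.eq}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{lb.eq}
F_t(S)\ge16^{-j}Nt\,\frac{64^j}{s_j+8^j}\ge\frac{4^jNt\,(J+1)}{3(r+1)} .
\end{equation}

To bound $\hat F_t$, place $\lceil k/(8\cdot4^i2^j)\rceil$ leaders in each clique of each level $i\le j$, and $\lceil k/4\rceil$ leaders in one clique of level $j+1$. This uses at most $k/4+\nu+k/2\le k$ leaders. By (\ref{unif.eq}), level $i\le j$ contributes at most $8\cdot2^{i+j}Nt/k+O(1)$. The higher levels contain at most $N$ clique nodes, each within resistance $2t/k+O(1/N)$ of the last $\lceil k/4\rceil$ leaders. They contribute at most $6Nt/k+O(1)$. Hence
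\[
\hat F_t\le22\cdot4^jNt/k+O(1).
\]
Dividing (\ref{lb.eq}) by this bound and letting $N\to\infty$ proves the claim.
\end{IEEEproof}

\begin{theorem}\label{price.thm}
For all $k\ge1$ and $r\ge0$, we have $\Pi(k,k)=k$ and
\[
\Pi(k,k+r)=\Theta\!\left(1+\frac{k\log(r+2)}{r+1}\right),
\]
with absolute constants.
\end{theorem}
\begin{IEEEproof}
The equality and the upper bound follow from the two propositions. If $k\ge4$ and $r\le k^2$, then $\max\{1,\log_9h\}=\Omega(\log(r+2))$, and Proposition~\ref{lower.prop} gives the lower bound. Otherwise $k\log(r+2)/(r+1)=O(1)$, and $\Pi\ge1$ suffices.
\end{IEEEproof}

In particular, doubling the budget lowers the price from $k$ to $\Theta(\log k)$, and a bounded price requires $\Omega(k\log k)$ leaders.

\section{Matching the Optimum at Every Gain}\label{exact.sec}

We now ask for regret at most one. The union of the optimal sets over all gains has this property, but it comes with no bound on its size in terms of $k$. A grid of gains does not suffice, because no error is allowed. We instead use a search tree that either discovers a node of the competing set or outperforms that set outright. Branching on a collection of disjoint solutions is a technique from the theory of representative families~\cite{M85}.

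Fix a set $B$ of noise-corrupted leaders with $1\le|B|<k$. For $X\subseteq V\setminus B$, let $\Phi_t(X)$ be the trace of the inverse of the submatrix of $L+D_B/t$ indexed by $V\setminus X$. This is the cost when $X$ is added as a set of \emph{noise-free} leaders. Letting the gains outside $B$ tend to infinity in Theorem~\ref{mp.thm} shows that $\Phi_t$ satisfies (\ref{super.eq}) on all subsets of $V\setminus B$.

\begin{lemma}\label{free.lem}
For each $A\subseteq V\setminus B$, there is a set $Y\subseteq A$ with $|Y|\le k^3$ such that $\Phi_t(Y)\le\Phi_t(X)$ for all $t>0$ and all $X\subseteq A$ with $|X|\le k$.
\end{lemma}
\begin{IEEEproof}
Let $U=V\setminus B$ and $W=-L_{UB}$. Let $Z_X$ be the inverse of the submatrix of $L$ indexed by $U\setminus X$, padded with zeros to be indexed by $U$. It is the Green's function of the random walk killed on $B\cup X$, so its entries are non-negative and non-increasing in $X$. Block inversion gives
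\begin{align}
\Phi_t(X)&=\tr Z_X+\tr\big(\Sigma_X^{-1}(I+W^TZ_X^2W)\big),\label{block.eq}\\
\Sigma_X&=L_{BB}+I/t-W^TZ_XW.\nonumber
\end{align}
The matrix $\Sigma_X^{-1}$ is a block of an inverse grounded Laplacian, so it is element-wise non-negative.

Consider $\tr Z_X$ and the entries of the symmetric matrices $W^TZ_XW$ and $W^TZ_X^2W$. These are $1+|B|(|B|+1)\le k^2$ functions of $X$. None depends on $t$, and each is non-increasing because $W\ge0$. For each function, choose a minimizer among the subsets of $A$ of size at most $k$. Let $Y$ be the union of these minimizers.

Each function is then no larger at $Y$ than at any admissible $X$. In particular, $\Sigma_Y\ge\Sigma_X$ element-wise, and so
\[
\Sigma_X^{-1}-\Sigma_Y^{-1}=\Sigma_X^{-1}(\Sigma_Y-\Sigma_X)\Sigma_Y^{-1}\ge0
\]
element-wise. The claim follows from (\ref{block.eq}).
\end{IEEEproof}

The next lemma restores the noise at the added leaders. It does so by averaging over many disjoint sets $Y$.

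\begin{lemma}\label{list.lem}
For every $B\subseteq V$ with $0\le|B|<k$, there is a set $\Lambda(B)\subseteq V\setminus B$ such that
\[
F_t(B\cup\Lambda(B))\le F_t(B\cup X)
\]
for all $t>0$ and all nonempty $X$ disjoint from $B\cup\Lambda(B)$ with $|B|+|X|\le k$. Moreover, $|\Lambda(B)|\le2k^7$ and $|\Lambda(\emptyset)|\le k^2$.
\end{lemma}
\begin{IEEEproof}
We first consider $B=\emptyset$. Choose $Y_1,\dots,Y_k$ in turn, each minimizing $F_0$ among the nonempty sets of at most $k$ unused nodes. Let $\Lambda(\emptyset)$ be their union. If the nodes run out, there is no admissible $X$. Otherwise $F_0(Y_j)\le F_0(X)$ for all $j$. Average the optimal noise-free routings on the $Y_j$. The result has $a\le F_0(X)$ by convexity and $b\le n/k$ by disjointness. The claim follows from (\ref{sand.eq}).

Now let $B\neq\emptyset$ and $\ell=2k^4$. For $j=1,\dots,\ell$, obtain $Y_j$ from Lemma~\ref{free.lem} with $A=V\setminus(B\cup Y_1\cup\dots\cup Y_{j-1})$. Let $\Lambda(B)$ be the union of the $Y_j$.

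Fix $t$ and $X$. Let $K=(L+D_B/t)^{-1}$ and $\|q\|_K^2=q^TKq$. Since $\one^TK^{-1}\one=|B|/t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs.eq}
\|q\|_K^2\ge t(\one^Tq)^2/|B|.
\end{equation}
For $T\subseteq V\setminus B$, the Woodbury identity gives
\begin{equation}\label{wood.eq}
F_t(B\cup T)=\sum_v\min_{p\in\mathbf R^T}\big(\|e_v-p\|_K^2+t\|p\|^2\big),
\end{equation}
where $\mathbf R^T$ is the space of vectors supported on $T$. Let $\pi_v(T)$ be the $K$-orthogonal projection of $e_v$ onto this space. The Schur complement formula gives
\[
\Phi_t(T)=\sum_v\|e_v-\pi_v(T)\|_K^2 .
\]
Consider the killed random walk with generator $-K^{-1}$, started at $v$. By the strong Markov property, its hitting distribution on $T$ solves the normal equations of the projection, and so it equals $\pi_v(T)$. Hence $\pi_v(T)\ge0$, and $\phi_v(T):=\one^T\pi_v(T)$ is the probability of reaching $T$. The vector $\phi(T)=(\phi_v(T))_{v\in V}$ is thus element-wise non-decreasing in $T$.

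\emph{Lower bound for $X$.} Let $p\in\mathbf R^X$ and $\sigma=\one^Tp$. By (\ref{cs.eq}) and $|B|+|X|\le k$,
\begin{align*}
\|p-\pi_v(X)\|_K^2+t\|p\|^2
&\ge\frac{t(\phi_v(X)-\sigma)^2}{|B|}+\frac{t\sigma^2}{|X|}\\
&\ge t\phi_v(X)^2/k .
\end{align*}
The Pythagorean theorem and (\ref{wood.eq}) now give
\begin{equation}\label{X.eq}
F_t(B\cup X)\ge\Phi_t(X)+t\|\phi(X)\|^2/k .
\end{equation}

\emph{Upper bound for $\Lambda(B)$.} In (\ref{wood.eq}), use $p=\ell^{-1}\sum_j\pi_v(Y_j)$. The summands are non-negative and have disjoint supports, so $\|p\|^2\le\ell^{-2}\sum_j\phi_v(Y_j)^2$. By convexity,
\begin{equation}\label{Y.eq}
F_t(B\cup\Lambda(B))\le\frac1\ell\sum_{j}\Big(\Phi_t(Y_j)+\frac t\ell\|\phi(Y_j)\|^2\Big).
\end{equation}

\emph{Comparison.} Fix $Y=Y_j$, and let $\delta=\Phi_t(X)-\Phi_t(Y)$. The set $X$ has at most $k-1$ nodes and avoids $\Lambda(B)$. Hence $X$ and all the sets $X\cup\{y\}$ with $y\in Y$ were admissible in Lemma~\ref{free.lem} when $Y$ was chosen. Therefore $\delta\ge0$ and $\Phi_t(X)-\Phi_t(X\cup\{y\})\le\delta$. By (\ref{super.eq}),
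\[
\Phi_t(X)-\Phi_t(X\cup Y)\le k^3\delta .
\]
The left side equals $\sum_v\|\pi_v(X\cup Y)-\pi_v(X)\|_K^2$, so (\ref{cs.eq}) gives $t\|\phi(X\cup Y)-\phi(X)\|^2\le k^4\delta$. Since $0\le\phi(Y)\le\phi(X\cup Y)$,
\[
t\|\phi(Y)\|^2\le2t\|\phi(X)\|^2+2k^4\delta .
\]
With $\ell=2k^4$, it follows that
\[
\Phi_t(Y)+\frac t\ell\|\phi(Y)\|^2\le\Phi_t(X)+\frac{t}{k^4}\|\phi(X)\|^2 .
\]
Each term averaged in (\ref{Y.eq}) is thus at most the right side of (\ref{X.eq}).
\end{IEEEproof}

For the lower bound, we first construct a tree with weighted edges. For a rooted tree $T$, let $C_\kappa(S)$ be the effective conductance from the root to ground when the leaders $S$ have gain $\kappa$, with $C_\kappa(\emptyset)=0$.

\begin{lemma}\label{tree.lem}
For each $k\ge1$, there is a rooted tree $T_k$ with $2^{k-1}$ nodes and positive rational weights that has the following property. For every node $u$, there are a gain $\kappa_u$ and a set $O_u$ of at most $k$ nodes such that
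\[
C_{\kappa_u}(O_u)>C_{\kappa_u}(T_k\setminus\{u\}).
\]
\end{lemma}
\begin{IEEEproof}
If $u$ is the root of any tree, we can take $O_u=\{u\}$ and $\kappa_u$ larger than the weighted degree of $u$. This settles $k=1$, where the tree is a single node.

For $k>1$, give the root children $z_1,\dots,z_{k-1}$, attached by edges of weight $w_i$. Let $z_i$ be the root of a copy of $T_{k-i}$ whose weights are multiplied by $\alpha_i$. The tree has $1+\sum_i2^{k-i-1}=2^{k-1}$ nodes. If copy $i$ has conductance $c$ from $z_i$ to ground, then branch $i$ adds $w_ic/(w_i+c)$ to $C_\kappa$. We choose rational $w_1,\alpha_1,w_2,\alpha_2,\dots$ in this order.

Let $u$ lie in copy $i$. Let $\kappa'$ and $O'$ be its gain and set in $T_{k-i}$, and let $c>c'\ge0$ be the two conductances compared there. Set $\kappa_u=\alpha_i\kappa'$. Let $O_u$ consist of the root, the nodes $z_1,\dots,z_{i-1}$, and the copy of $O'$, so that $|O_u|\le k$. We compare $O_u$ with $T_k\setminus\{u\}$ one branch at a time.

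In branch $i$, as $\alpha_i\to\infty$, the set $O_u$ is ahead by
\[
\frac{w_i^2\alpha_i(c-c')}{(w_i+\alpha_ic)(w_i+\alpha_ic')}=\Omega(1/\alpha_i).
\]
For $j<i$, copy $j$ has conductance $\kappa_u$ under $O_u$. Under any leader set, it has conductance at most $\kappa_u+d_j$, where $d_j$ is the weighted degree of $z_j$ in the copy. So in branch $j$, the set $O_u$ is behind by at most $w_j^2d_j/\kappa_u^2=O(1/\alpha_i^2)$. We can therefore fix $\alpha_i$ so large that, for every $u$ in copy $i$, the set $O_u$ has a positive net advantage over branches $1,\dots,i$.

A branch $j>i$ adds at most $w_j$ under any leader set. Choosing each $w_j$ below $1/k$ times the smallest advantage obtained so far preserves all of the strict inequalities.
\end{IEEEproof}

\begin{theorem}\label{exact.thm}
Every graph has a set $S$ of at most $(2k^7)^k$ nodes such that $H_\kappa(S)\le H_\kappa(O)$ for all $\kappa>0$ and all sets $O$ of at most $k$ leaders. In some graphs, every set with this property has at least $2^{k-1}$ nodes.
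\end{theorem}
\begin{IEEEproof}
Let $\mathcal B_0=\{\emptyset\}$, and for $j<k$ let
\[
\mathcal B_{j+1}=\{B\cup\{y\}:B\in\mathcal B_j,\ y\in\Lambda(B)\}.
\]
Let $S$ be the union of $\Lambda(B)$ over $B\in\mathcal B_0\cup\dots\cup\mathcal B_{k-1}$. Then $S$ contains every member of every $\mathcal B_j$, and
\[
|S|\le k^2\sum_{j=0}^{k-1}(2k^7)^j\le(2k^7)^k .
\]
Given $O$, let $B$ be a largest member of $\bigcup_j\mathcal B_j$ contained in $O$. If $B=O$, then $O\subseteq S$, and we are done. Otherwise $|B|<k$, and $O\setminus B$ avoids $\Lambda(B)$ by maximality. Lemma~\ref{list.lem} gives $F_t(S)\le F_t(B\cup\Lambda(B))\le F_t(O)$ for all $t$.

For the second statement, we turn $T_k$ into an unweighted graph. Let $M$ be a multiple of all denominators of its weights. Replace each edge of weight $w$ by $2Mw$ parallel paths of two edges, which have total conductance $Mw$. Attach $N$ new leaves to the root $z$.

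A set $S$ with $|S|<2^{k-1}$ omits some node $u$ of $T_k$. Take the gain $M\kappa_u$, so that $1/Q_{O_u}^{-1}(z,z)=MC_{\kappa_u}(O_u)$. To bound the same quantity for $S$, start from the minimizing potential in (\ref{dir.eq}) for the weighted tree with leaders $T_k\setminus\{u\}$. Its values lie in $[0,1]$. Extend it by averaging at the midpoints of the new paths and by $1$ at the new leaves. Then reset it to $0$ at each new node that belongs to $S$. Each reset adds at most $2$ to the energy, so
\[
1/Q_S^{-1}(z,z)\le MC_{\kappa_u}(T_k\setminus\{u\})+2^k .
\]
By Lemma~\ref{tree.lem}, we can fix $M$ so large that $Q_S^{-1}(z,z)\ge\beta+\eta$, where $\beta=Q_{O_u}^{-1}(z,z)$ and $\eta>0$ is independent of $u$, $S$, and $N$. A new leaf that is a follower has resistance to ground one more than $z$ does. Hence, at this gain,
\begin{align*}
F_t(S)&\ge(N-2^k)(1+\beta+\eta),\\
F_t(O_u)&=N(1+\beta)+O(1)
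\end{align*}
as $N\to\infty$. For large $N$, every such $S$ has $\rho(S)>1$.
\end{IEEEproof}

\section{Algorithm}\label{alg.sec}
The constructions above use exact minimizers over sets of size $k$. In this section, we obtain regret close to one in polynomial time.

\subsection{Algorithm Description}
Algorithm~\ref{sweep.alg} lowers the gain in small steps. At each step, it adds leaders greedily while they give a sufficient relative improvement, and it never removes a leader.

As in~\cite{LS17}, the greedy phase starts from a coarse solution. We use the polynomial-time algorithm of~\cite{CGTS02}, which finds $k$ points in a finite metric space whose $k$-median cost is at most $20/3$ times the minimum. In the resistance metric, this cost is $\sum_v\min_{u\in S}R(u,v)$.

\begin{algorithm}[t]
\KwIn{$G$, an integer $k<n$, and $0<\eps\le1/2$}
\KwOut{Leader set $S$}
$S\gets$ the $k$ nodes chosen by~\cite{CGTS02} for the metric $R$\;
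$t\gets\eps F_0(S)/(7kn)$\;
\Repeat{$t>kn/\eps$}{
 \While{$\min_vF_t(S\cup\{v\})<(1-\eps/k)F_t(S)$}{
  add a minimizing node $v$ to $S$\;
 }
 $t\gets(1+\eps)t$\;
}
\Return $S$\;
\caption{Gain Sweep Algorithm.}\label{sweep.alg}
\end{algorithm}

The initial set has $F_0(S)\ge1/n$, since it leaves at least one follower. The algorithm therefore visits $O(\eps^{-1}\log(n/\eps))$ gains, and its running time is polynomial in $n$ and $1/\eps$.

\subsection{Performance Bounds}
\begin{theorem}\label{alg.thm}
The set returned by Algorithm~\ref{sweep.alg} satisfies
\[
\rho(S)\le\frac{1+\eps}{1-\eps},\qquad |S|\le2k+\frac{4k}{\eps}\ln\frac{4k}{\eps}.
\]
\end{theorem}
\begin{IEEEproof}
Let $p$ be a probability vector on a set $T$ with $|T|\le k$. Then
\[
p^T\Gamma_vp\ge\sum_up(u)^2R(u,v)\ge\min_{u\in T}R(u,v)/k .
\]
So $F_0(T)$ is at least $1/k$ times the $k$-median cost of $T$. By (\ref{unif.eq}), it is at most that cost. The initial set thus has $F_0(S)\le7k\hat F_0$, and the first value $t_0$ of $t$ satisfies $nt_0\le\eps\hat F_0$.

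Let $t_i$ be any visited value. When the inner loop stops, apply (\ref{super.eq}) with $T$ an optimal set for $t_i$. This gives $F_{t_i}(S)-\hat F_{t_i}\le\eps F_{t_i}(S)$. Later additions only lower $F_{t_i}$, so the final set satisfies $F_{t_i}(S)\le\hat F_{t_i}/(1-\eps)$.

We now consider an arbitrary $t$. If $t\le t_0$, then by (\ref{sand.eq}),
\[
F_t(S)\le\frac{\hat F_{t_0}}{1-\eps}\le\frac{\hat F_0+nt_0}{1-\eps}\le\frac{1+\eps}{1-\eps}\hat F_t .
\]
If $t_i\le t\le(1+\eps)t_i$, then $F_t(S)\le(1+\eps)F_{t_i}(S)$ and $\hat F_{t_i}\le\hat F_t$, which give the same bound. Otherwise $t>kn/\eps$. Since $R\le n$ and $|S|\ge k$, (\ref{unif.eq}) and (\ref{sand.eq}) give $F_t(S)\le n^2+nt/k\le(1+\eps)\hat F_t$.

To bound the final size $m$, we follow the quantity $F_t(S)/(nt)$. Initially it is at most $7k/\eps+1\le8k/\eps$. It does not increase when $t$ increases, and each new leader multiplies it by at most $1-\eps/k$. By (\ref{sand.eq}), it never falls below $1/m$. With $y=k/\eps$, we conclude that
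\[
m\le k+y\ln(8ym).
\]
Substituting $\ln m\le m/(2y)+\ln(2y)$ gives $m\le2k+4y\ln(4y)$.
\end{IEEEproof}

For fixed $\eps$, Theorem~\ref{price.thm} shows that the order $k\log k$ cannot be improved by any algorithm, whatever its running time.

\section{Numerical Example}\label{num.sec}
Let $G$ be a clique of $100$ nodes with a path of $10$ further nodes attached at a clique node $c$. Let $c'$ be another clique node, and let $u$ be the path node at distance $8$ from $c$. The clique is electrically equivalent to a star of resistors $1/100$. Series and parallel reductions then give the following values of $H_\kappa$.

\begin{center}
\begin{tabular}{lcc}
\hline
Leader set & $\kappa=100$ & $\kappa=1/2$\\
\hline
$\{c,u\}$ & 8.3 & 97.7\\
$\{c,c'\}$ & 28.5 & 83.3\\
$\{c,c',u\}$ & 7.8 & 58.4\\
\hline
\end{tabular}
\end{center}

At the high gain, one leader holds the clique close to the reference, and the second is more useful on the path. At the low gain, the whole clique drifts, and the second leader is more useful inside it. One spare leader serves both purposes. The graphs in Proposition~\ref{lower.prop} repeat this conflict at logarithmically many scales.

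\section{Conclusion}\label{conc.sec}
We have studied the selection of noise-corrupted leaders whose common gain is unknown. Relative to the best $k$ leaders for the true gain, $k$ leaders lose a factor of $k$ in the worst case, and $\Theta(k\log k)$ leaders reduce the loss to any fixed factor above one. Removing the loss takes a number of leaders that is at least exponential in $k$ but is independent of the network size. Our bounds on this number, $2^{k-1}$ and $2^{O(k\log k)}$, do not match, and it remains open whether $2^{O(k)}$ leaders always suffice.

\begin{thebibliography}{16}
\bibitem{PB10} S. Patterson and B. Bamieh, ``Leader selection for optimal network coherence,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{MS12} S. Mahalanabis and D. \v{S}tefankovi\v{c}, ``Subset selection for Gaussian Markov random fields,'' arXiv:1209.5991, 2012.
\bibitem{CBP14} A. Clark, L. Bushnell, and R. Poovendran, ``A supermodular optimization framework for leader selection under link noise in linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
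\bibitem{LPSYZ} H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, ``Current flow group closeness centrality for complex networks,'' arXiv:1802.02556, 2018.
\bibitem{LFJ14} F. Lin, M. Fardad, and M. R. Jovanovi\'c, ``Algorithms for leader selection in stochastically forced consensus networks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{MP} E. Mackin and S. Patterson, ``Submodular optimization for consensus networks with noise-corrupted leaders,'' arXiv preprint, Dec. 2017.
\bibitem{I26} I. Itkin, ``How much does correctness cost? Budgeted placement of strong correctors in a weak multi-agent swarm,'' arXiv:2607.09765, 2026.
\bibitem{FL16} K. Fitch and N. E. Leonard, ``Joint centrality distinguishes optimal leaders in noisy networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, 2016.
\bibitem{KMGG08} A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, ``Robust submodular observation selection,'' \emph{J. Mach. Learn. Res.}, vol.~9, 2008.
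\bibitem{LP16} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}. Cambridge Univ. Press, 2016.
\bibitem{PYZ} S. Patterson, Y. Yi, and Z. Zhang, ``A resistance distance-based approach for optimal leader selection in noisy consensus networks,'' arXiv:1708.06873, 2017.
\bibitem{P81} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{PY00} C. H. Papadimitriou and M. Yannakakis, ``On the approximability of trade-offs and optimal access of Web sources,'' in \emph{Proc. IEEE FOCS}, 2000.
\bibitem{M85} B. Monien, ``How to find long paths efficiently,'' \emph{Ann. Discrete Math.}, vol.~25, 1985.
\bibitem{LS17} E. Liberty and M. Sviridenko, ``Greedy minimization of weakly supermodular set functions,'' in \emph{Proc. APPROX/RANDOM}, 2017.
\bibitem{CGTS02} M. Charikar, S. Guha, \'E. Tardos, and D. B. Shmoys, ``A constant-factor approximation algorithm for the $k$-median problem,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.
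\end{thebibliography}
\end{document}
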